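# A short averaging proof of strong convergence for an algorithm combining a hierarchical fixed point problem, a system of variational inequalities, and a split equilibrium problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Zhao, Liu, and Sun (2021) for these three problems, assumed to have a common solution. We make explicit a step size restriction that their proof uses and correct a misprinted constant; the statement is false without either change. The argument rests on one elementary lemma, in which the iterates are averaged over blocks of indices. This lemma replaces the usual proof of asymptotic regularity, the demiclosedness principle, and the lemma on recursive inequalities. We keep Wittmann's conditions on the weights $\alpha_n$, the condition $\beta_n=o(\alpha_n)$, and the positive lower bound on the resolvent parameters $r_n$. The bounded variation assumptions on $\beta_n$ and $r_n$ are not needed.

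**MSC:** 47H09; 47J20; 47J25

**Keywords:** Hierarchical fixed point problem; Split equilibrium problem; System of variational inequalities; Weighted means; Strong convergence

## 1 Introduction

Throughout, $C_1$ and $C_2$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. We write $P_C$ for the metric projection onto $C$ and $\operatorname{Fix}(T)$ for the set of fixed points of $T$. A mapping is nonexpansive if it is $1$-Lipschitzian. The theorem discussed here involves three problems.

**Problem 1** (Hierarchical fixed point problem) Given a nonexpansive $T:C_1\to C_1$, a Lipschitzian $U$, and a Lipschitzian, strongly monotone $F$, find $x\in\operatorname{Fix}(T)$ with

$$\langle \rho Ux-\mu Fx,\,y-x\rangle\le0,\quad\forall y\in\operatorname{Fix}(T).\tag{1}$$

Moudafi and Maingé [17] studied the version in which $\mu F-\rho U$ is replaced by $I-S$ with $S$ nonexpansive. Ceng, Ansari, and Yao [12] treated (1) by a scheme that combines viscosity approximation [22] with hybrid steepest descent [23].

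**Problem 2** (Split equilibrium problem) For $\Phi:C\times C\to\mathbb R$, let $EP(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \forall y\in C\}$, as in Blum and Oettli [6]. Given $F_i:C_i\times C_i\to\mathbb R$ and a bounded linear $A:H_1\to H_2$, the split problem, considered by Kazmi and Rizvi [16], asks for a point of

$$\Gamma=\{p\in EP(F_1):Ap\in EP(F_2)\}.$$

**Problem 3** (System of variational inequalities) Given $B_i:C_1\to H_1$ and $\lambda_i>0$, find $p_1,\dots,p_N\in C_1$ such that, with $p_{N+1}=p_1$,

$$\langle\lambda_iB_ip_i+p_{i+1}-p_i,\,x-p_{i+1}\rangle\ge0,\quad\forall x\in C_1,\ 1\le i\le N.\tag{2}$$

See [13] for $N=2$ and [15] for general $N$. Since (2) says that $p_{i+1}=P_{C_1}(I-\lambda_iB_i)p_i$, its solutions correspond to the fixed points of

$$G=P_{C_1}(I-\lambda_NB_N)\cdots P_{C_1}(I-\lambda_1B_1).\tag{3}$$

Bnouhachem [7] studied a projection method for three problems of these kinds together. Zhao, Liu, and Sun [24, Theorem 3.1] proved that algorithm (11) below converges strongly to a point of $\Theta=\Gamma\cap\operatorname{Fix}(G)\cap\operatorname{Fix}(T)$, under the hypotheses recalled in Corollary 3.1. The algorithm has three parameter sequences. The first satisfies the conditions of Wittmann [21],

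$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty,\tag{4}$$

and the other two, $\beta_n$ and $r_n$, are also assumed to have bounded variation. As in [20], the proof first derives a recursion for $\|x_{n+1}-x_n\|$. It then shows that each residual tends to zero, identifies the weak cluster points, and finishes with a second recursion for the distance to the limit.

The shortest route that we know in the literature uses general results on sequences of nonexpansive mappings. One composes the inner steps, applies the Halpern-type theorem of Aoyama, Kimura, Takahashi, and Toyoda [2], and adapts the comparison argument of Suzuki [19] and Aoyama and Kimura [1]. This shortens the treatment of the residuals. However, the cited theorem still contains both recursions and a scalar convergence lemma, and demiclosedness is needed to apply it in the form given in [1]. The same ingredients occur in the textbook proof for a single mapping [5, Theorem 30.1], which was recently formalized in [3].

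Our proof needs only the recursion for the distance to the limit. We check that $x_{n+1}-Wx_n\to0$ for one nonexpansive $W$ with $\operatorname{Fix}(W)=\Theta$. Unlike $x_n-Wx_n\to0$, this can be read off from the algorithm. If convergence failed, weighted means of the iterates over suitable blocks would have a weak limit violating the variational inequality that defines the intended limit. One summation by parts shows that this weak limit lies in $\Theta$, which is a contradiction.

The idea that weak limits of weighted means are fixed points comes from the nonlinear ergodic theorems of Baillon [4] and Brézis and Browder [8]. Shioji and Takahashi [18] used Banach limits for Halpern's iteration, together with asymptotic regularity. The facts we use about compositions, split operators, and resolvents are standard [9–11, 14], as is the distance estimate in Step 3 [12, 22, 24]; we include their proofs. Our contribution is the block argument of Lemma 2.3, which we have not seen elsewhere, and its application here. It also covers arbitrary $r_n$ bounded away from zero. For strongly quasi-nonexpansive $T$, related iterations allow even certain vanishing $r_n$ [25], but here $T$ may be any nonexpansive mapping.

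Section 2 proves three lemmas. Section 3 proves the convergence theorem and deduces the result of [24]. Section 4 concludes.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We use Banach's contraction principle and the following basic facts [5]:

- $P_C$ is nonexpansive, and $u=P_Cx$ if and only if $u\in C$ and $\langle x-u,y-u\rangle\le0$ for all $y\in C$.
- A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.
- The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex.

If $M$ is $L$-Lipschitzian and $\sigma$-strongly monotone, expanding the square shows that $I-tM$ is $\sqrt{1-2t\sigma+t^2L^2}$-Lipschitzian for $t>0$. Hence, for each $\sigma'\in(0,\sigma)$,

$$I-tM\ \text{ is }(1-\sigma't)\text{-Lipschitzian for all sufficiently small }t>0.\tag{5}$$

We call $\Phi:C\times C\to\mathbb R$ an *equilibrium function* if, for all $x,y,z\in C$,

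- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

For such $\Phi$, every $r>0$, and every $x\in H$, there is $u\in C$ with

$$\Phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C;\tag{6}$$

see [6, 14]. We write $u=R_{r,\Phi}x$. This existence statement is needed to define the algorithm, and it is the only fact about resolvents that we quote. Note that $P_C=R_{r,0}$.

A nonexpansive mapping $V$ is *strictly nonexpansive* if $\|Vx-Vy\|=\|x-y\|$ implies $Vx-Vy=x-y$. Compositions inherit this property, since equality for a composition forces equality for each factor. A mapping $B$ is *$\xi$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$ in its domain.

**Lemma 2.1** *If $B$ is $\xi$-inverse-strongly monotone and $0<\lambda<2\xi$, then $I-\lambda B$ is strictly nonexpansive.*

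*Proof* Expanding the square gives

$$\|(I-\lambda B)x-(I-\lambda B)y\|^2\le\|x-y\|^2-\lambda(2\xi-\lambda)\|Bx-By\|^2.\tag{7}$$

So the distance does not increase, and it is preserved only if $Bx=By$. □

**Lemma 2.2** *Let $\Phi$ be an equilibrium function and $R_r=R_{r,\Phi}$. Then $R_r$ is single-valued and strictly nonexpansive, $I-R_r$ is $1$-inverse-strongly monotone, $\operatorname{Fix}(R_r)=EP(\Phi)$, and*

$$\|R_sx-R_rx\|\le|1-s/r|\,\|x-R_rx\|,\quad\forall r,s>0,\ x\in H.\tag{8}$$

*Proof* Let $u$ and $u'$ solve (6) for $(r,x)$ and $(s,x')$, respectively. Test each inequality at the other solution, add, and use (A2) to get

$$\bigl\langle\tfrac sr(x-u)-(x'-u'),\,u-u'\bigr\rangle\ge0.$$

For $x'=x$ this reads $\|u-u'\|^2\le(\frac sr-1)\langle x-u,u-u'\rangle$, which gives uniqueness and (8). For $s=r$ it reads $\langle e,x-x'\rangle\ge\|e\|^2$ with $e=(x-u)-(x'-u')$. Thus $I-R_r$ is $1$-inverse-strongly monotone, and Lemma 2.1 applies to $R_r=I-(I-R_r)$. Setting $u=x$ in (6) identifies the fixed points. □

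The next lemma carries the convergence argument.

**Lemma 2.3** *Let $W:C\to C$ be nonexpansive, let $\{x_n\}\subset C$ be bounded with $\varepsilon_n:=\|x_{n+1}-Wx_n\|\to0$, and let $\alpha_n>0$ satisfy (4). Suppose that $v,w\in H$ and $\delta>0$ are such that $\langle v,p-w\rangle\le0$ for all $p\in\operatorname{Fix}(W)$ and*

$$\|x_{n+1}-w\|^2\le(1-\delta\alpha_n)\|x_n-w\|^2+2\alpha_n\langle v,x_{n+1}-w\rangle+o(\alpha_n).\tag{9}$$

*Then $x_n\to w$.*

*Proof* Put $a_n=\|x_n-w\|^2$ and suppose that $\ell=\limsup a_n>0$. By (9), there is $K>0$ with $a_{n+1}\le a_n+K\alpha_n$ for large $n$. Put $h=\ell/(3K)$.

Choose $n_j\to\infty$ with $a_{n_j}\to\ell$. For large $j$, let $J_j=\{m_j,\dots,n_j-1\}$ be the shortest block ending at $n_j-1$ whose weight $h_j=\sum_{n\in J_j}\alpha_n$ is at least $h$. Since $\sum\alpha_n=\infty$, these blocks exist and $m_j\to\infty$. Since $h\le h_j<h+\alpha_{m_j}$, we have $h_j\to h$. After passing to a subsequence,

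$$q_j:=\frac1{h_j}\sum_{n\in J_j}\alpha_nx_{n+1}\rightharpoonup q\in C.$$

For large $j$ and all $n\in J_j$, we have $a_n\ge a_{n_j}-Kh_j\ge\ell/2$. Summing (9) over $J_j$ therefore gives

$$a_{n_j}-a_{m_j}\le h_j\bigl(-\delta\ell/2+2\langle v,q_j-w\rangle+o(1)\bigr).$$

The left side has nonnegative lower limit, by the definition of $\ell$. Hence $\langle v,q-w\rangle\ge\delta\ell/4>0$, so $q\notin\operatorname{Fix}(W)$.

Now put $c_n=\|x_n-q\|^2$. Squaring $\|x_{n+1}-Wq\|\le\|x_n-q\|+\varepsilon_n$ and expanding the left side about $q$ yields

$$\|q-Wq\|^2+2\langle x_{n+1}-q,\,q-Wq\rangle\le c_n-c_{n+1}+O(\varepsilon_n).$$

Multiply by $\alpha_n$ and sum over $J_j$. The left side tends to $h\|q-Wq\|^2$, because $q_j\rightharpoonup q$. The right side tends to zero, because $\sum_{n\in J_j}\alpha_n\varepsilon_n\to0$ and, by (4) and the boundedness of $\{c_n\}$,

$$\sum_{n\in J_j}\alpha_n(c_n-c_{n+1})=\alpha_{m_j}c_{m_j}-\alpha_{n_j}c_{n_j}+\sum_{n\in J_j}(\alpha_{n+1}-\alpha_n)c_{n+1}\to0.\tag{10}$$

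Thus $Wq=q$, a contradiction. □

## 3 Main results

**Theorem 3.1** *Let $F_1,F_2$ be equilibrium functions on $C_1,C_2$, and let $A:H_1\to H_2$ be bounded and linear. For $1\le i\le N$, let $B_i:C_1\to H_1$ be $\xi_i$-inverse-strongly monotone, let $0<\lambda_i<2\xi_i$, and define $G$ by (3). Let $F:C_1\to H_1$ be $k$-Lipschitzian and $\eta$-strongly monotone, $U:C_1\to H_1$ be $\tau$-Lipschitzian, and $S,T:C_1\to C_1$ be nonexpansive. Assume that $\Theta=\Gamma\cap\operatorname{Fix}(G)\cap\operatorname{Fix}(T)\ne\emptyset$. Starting from any $x_0\in C_1$, define*

$$\begin{cases}u_n=R_{r_n,F_1}\bigl(x_n+\gamma A^*(R_{r_n,F_2}-I)Ax_n\bigr),\\ y_n=Gu_n,\\ z_n=\beta_nSx_n+(1-\beta_n)y_n,\\ x_{n+1}=P_{C_1}\bigl[\alpha_n\rho Ux_n+(I-\alpha_n\mu F)Tz_n\bigr],\end{cases}\tag{11}$$

*where $\gamma,\mu>0$, $\gamma\|A\|^2<2$, and $0\le\rho\tau<\mu\eta$. Suppose that $\alpha_n,\beta_n\in(0,1)$, $r_n>0$, and*

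- (i) *$\{\alpha_n\}$ satisfies (4);*
- (ii) *$\beta_n/\alpha_n\to0$;*
- (iii) *$r_n\to r\in(0,\infty)$.*

*Then $\{x_n\}$ converges strongly to the unique $w\in\Theta$ such that*

$$\langle\rho Uw-\mu Fw,\,p-w\rangle\le0,\quad\forall p\in\Theta.\tag{12}$$

*Proof* We verify the hypotheses of Lemma 2.3. For $s>0$, put

$$E_s=I-R_{s,F_2},\qquad D_s=I-\gamma A^*E_sA,$$

so that $u_n=R_{r_n,F_1}D_{r_n}x_n$. Define $W=TGR_{r,F_1}D_r:C_1\to C_1$.

**Step 1.** *$W$ is nonexpansive and $\operatorname{Fix}(W)=\Theta$.*

By Lemma 2.2,

$$\langle A^*E_sAx-A^*E_sAy,\,x-y\rangle\ge\|E_sAx-E_sAy\|^2.\tag{13}$$

Thus $A^*E_sA$ is $\|A\|^{-2}$-inverse-strongly monotone, unless $A=0$, in which case $D_s=I$. By Lemmas 2.1 and 2.2, the mappings $D_s$, $R_{s,F_1}$, and $G$ are strictly nonexpansive. Each fixes every point of $\Theta$. Hence $W$ is nonexpansive and $\Theta\subset\operatorname{Fix}(W)$.

Conversely, let $Wq=q$ and take $p\in\Theta$. Then

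$$\|q-p\|\le\|GR_{r,F_1}D_rq-p\|\le\|R_{r,F_1}D_rq-p\|\le\|D_rq-p\|\le\|q-p\|.$$

Equality holds throughout, so strictness gives in turn $D_rq=q$, $R_{r,F_1}q=q$, and $Gq=q$. It follows that $Tq=Wq=q$. Finally, $A^*E_rAq=0$ and $E_rAp=0$, so (13) gives $E_rAq=0$. Thus $q\in\Theta$.

**Step 2.** *Problem (12) has exactly one solution.*

By Step 1, $\Theta$ is closed and convex. The mapping $\mu F-\rho U$ is Lipschitzian and $(\mu\eta-\rho\tau)$-strongly monotone. By (5), $P_\Theta(I-t(\mu F-\rho U))$ is a contraction of $\Theta$ for small $t>0$, and its fixed points are exactly the solutions of (12). Let $w$ be the solution, and put

$$v=\rho Uw-\mu Fw,\qquad\delta=(\mu\eta-\rho\tau)/2.$$

**Step 3.** *$\{x_n\}$ is bounded and satisfies (9).*

Step 1 gives $\|y_n-w\|\le\|u_n-w\|\le\|x_n-w\|$, and so $\|z_n-w\|\le\|x_n-w\|+\beta_n\|Sw-w\|$. Write $x_{n+1}=P_{C_1}(w+d_n+\alpha_nv)$, where

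$$d_n=\alpha_n\rho(Ux_n-Uw)+(I-\alpha_n\mu F)Tz_n-(I-\alpha_n\mu F)w.$$

Since $Tw=w$ and $\rho\tau+\delta<\mu\eta$, (5) shows that, for large $n$,

$$\begin{aligned}\|d_n\|&\le\alpha_n\rho\tau\|x_n-w\|+\bigl(1-(\rho\tau+\delta)\alpha_n\bigr)\|z_n-w\|\\&\le(1-\delta\alpha_n)\|x_n-w\|+\beta_n\|Sw-w\|.\end{aligned}\tag{14}$$

For large $n$ we also have $\beta_n\le\alpha_n$ and $\delta\alpha_n<1$, whence

$$\|x_{n+1}-w\|\le\|d_n\|+\alpha_n\|v\|\le\max\Bigl\{\|x_n-w\|,\ \frac{\|v\|+\|Sw-w\|}{\delta}\Bigr\}.$$

So $\{x_n\}$ is bounded, as are $\{u_n\}$, $\{y_n\}$, and $\{z_n\}$. The characterization of the projection gives

$$\begin{aligned}\|x_{n+1}-w\|^2&\le\langle d_n+\alpha_nv,\,x_{n+1}-w\rangle\\&\le\tfrac12\|d_n\|^2+\tfrac12\|x_{n+1}-w\|^2+\alpha_n\langle v,x_{n+1}-w\rangle.\end{aligned}$$

By (14) and (ii), $\|d_n\|^2\le(1-\delta\alpha_n)\|x_n-w\|^2+o(\alpha_n)$. This proves (9).

**Step 4.** *$x_{n+1}-Wx_n\to0$.*

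Since $Tz_n\in C_1$ and Lipschitzian mappings preserve boundedness,

$$\|x_{n+1}-TGu_n\|\le\alpha_n\|\rho Ux_n-\mu FTz_n\|+\beta_n\|Sx_n-y_n\|\to0.\tag{15}$$

Moreover, by (8) and (iii),

$$\begin{aligned}\|TGu_n-Wx_n\|&\le\|D_{r_n}x_n-D_rx_n\|+\|R_{r_n,F_1}D_rx_n-R_{r,F_1}D_rx_n\|\\&\le|1-r_n/r|\,\bigl(\gamma\|A\|\|E_rAx_n\|+\|(I-R_{r,F_1})D_rx_n\|\bigr)\to0.\end{aligned}$$

Lemma 2.3 now gives $x_n\to w$. □

**Corollary 3.1** ([24, Theorem 3.1]) *Take the mappings and the iteration of Theorem 3.1, with $0<\lambda_i<2\xi_i$ and $\Theta\ne\emptyset$. Let $0<\gamma<1/L_A$, where $L_A$ is the spectral radius of $A^*A$, and let*

$$0<\mu<2\eta/k^2,\qquad k\ge\eta,\qquad0\le\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu k^2)}.$$

*Suppose that $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$ satisfy (4) and*

$$\limsup_n\frac{\beta_n}{\alpha_n}=0,\quad\beta_n\le\alpha_n\ (n\ge1),\quad\sum_n|\beta_{n+1}-\beta_n|<\infty,$$

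$$\liminf_nr_n>0,\quad\sum_n|r_{n+1}-r_n|<\infty.$$

*Then $\{x_n\}$ converges strongly to the solution $w\in\Theta$ of (12).*

*Proof* We have $L_A=\|A\|^2$. Since $k\ge\eta$, we have $1-\mu(2\eta-\mu k^2)\ge(1-\mu\eta)^2$, so $\nu\le\mu\eta$. The assumptions on $\{r_n\}$ make it converge to a positive limit. Theorem 3.1 applies. □

**Remark 3.1** Corollary 3.1 amends the printed statement of [24] in two places. To see that both changes are needed, take $H_i=C_i=\mathbb R$, $A=F=I$, $k=\eta=1$, $F_1=F_2=0$, $N=1$, and $x_0=1$.

(a) The printed theorem gives no range for $\lambda_i$, but its proof uses $0<\lambda_i<2\xi_i$ after formula (31) there. The endpoint cannot be allowed. With $B_1=I$, $\xi_1=1$, $\lambda_1=2$, $S=T=-I$, $U\equiv1$, and $\rho=\mu=1$, we get $\Theta=\{0\}$ but $x_n=1$ for all $n$.

(b) The constant $\nu$ is printed as $1-\sqrt{1-\mu(2\eta-\mu k)^2}$, whereas the proof uses the value above, taken from [24, Lemma 2.8]. The printed value would allow $\mu=1/4$, $\rho=1/2$, $B_1=0$, and $S=T=U=I$. Then $x_{n+1}=(1+\alpha_n/4)x_n\to\infty$.

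The proof of the theorem of [24] is now complete. The same argument also permits oscillating or unbounded resolvent parameters.

**Proposition 3.1** *Theorem 3.1 remains true if (iii) is replaced by $\liminf_nr_n>0$.*

*Proof* Define $W$ using $r=\inf_nr_n>0$. Steps 1–3 and (15) are unchanged. The numbers $\varepsilon_n=\|x_{n+1}-Wx_n\|$ are bounded, and the proof of Lemma 2.3 uses $\varepsilon_n\to0$ only to obtain $\sum_{n\in J_j}\alpha_n\varepsilon_n\to0$. We prove this directly. Put

$$e_n=\gamma\|A\|\|E_{r_n}Ax_n\|+\|D_{r_n}x_n-u_n\|.$$

Since $|1-r/r_n|\le1$, (8) gives

$$\|TGu_n-Wx_n\|\le\|u_n-R_{r,F_1}D_{r_n}x_n\|+\|D_{r_n}x_n-D_rx_n\|\le e_n.$$

Hence $\varepsilon_n\le e_n+o(1)$. With $a_n=\|x_n-w\|^2$, (15) gives $a_{n+1}\le\|u_n-w\|^2+o(1)$, while (7) and (13) give

$$\|u_n-w\|^2\le a_n-\gamma(2-\gamma\|A\|^2)\|E_{r_n}Ax_n\|^2-\|D_{r_n}x_n-u_n\|^2.$$

So $ce_n^2\le a_n-a_{n+1}+o(1)$ for some $c>0$. By (10), with $a_n$ in place of $c_n$, we get $\sum_{n\in J_j}\alpha_ne_n^2\to0$. The Cauchy–Schwarz inequality then gives $\sum_{n\in J_j}\alpha_ne_n\to0$, as required. □

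## 4 Conclusion

The theorem of Zhao, Liu, and Sun, amended as in Remark 3.1, follows from one distance estimate and one summation by parts, without any estimate of $\|x_{n+1}-x_n\|$. Bounded variation enters only through (10), so it is required of $\{\alpha_n\}$ alone. With the other hypotheses of Theorem 3.1 in force, it suffices that $\beta_n=o(\alpha_n)$ and $\liminf r_n>0$.
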